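# Adam as Minimax Loss Landscape Navigation: Optimal Continuous-Time Learning on Drifting Convex Landscapes in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Vastola, Gershman and Rajan proposed judging a learning rule by the kinetic energy and loss it accumulates on a partially observed landscape. We solve a minimax version of their continuous-time problem. The learner sees gradients corrupted by white noise of constant covariance. The loss is convex with bounded curvature, and its minimizer follows a Brownian motion. Its shape may otherwise change arbitrarily, even in response to past noise.

We give an explicit momentum rule and a closed-form bound on its long-run cost. As the dimension grows, with the spectra of the problem's matrices bounded above and below, no causal rule can guarantee less than a fraction $1-o(1)$ of this bound. For diagonal noise and otherwise isotropic data, the rule is $\dot\theta_i=-q\,m_i/(\sqrt{v_i}+\epsilon)$. This is the small-step form of Adam, with an explicit $\epsilon$ and coordinatewise momentum rates. For commuting matrices we also solve the discounted problem in the same high-dimensional sense. There, every nearly minimax rule must nearly reproduce our rule's velocity on a least favorable landscape.

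## 1 Introduction

Adam [2] averages recent gradients, divides by the square root of their second moment, and adds a constant $\epsilon$ to the denominator. Each ingredient is usually given its own justification. Is there one decision problem whose solution contains all three?

Vastola, Gershman and Rajan [1] suggested where to look. They treat learning as a control problem in which the learner pays for loss and for speed, and sees only part of the landscape. They solve several fully observed quadratic cases. Under partial observation they reach an Adam-like rule through approximations, including a local quadratic model whose Hessian is proportional to the gradient covariance. This leaves open whether such a rule is optimal among all rules with the same information, and what happens beyond quadratic losses.

We answer these questions for smooth convex landscapes with a randomly drifting minimizer. The argument has three parts. First, a particular momentum rule has an energy function that controls its cost on every such landscape. Second, the hardest landscape is a valley with steep walls and a gently sloping floor. Third, in high dimension a learner cannot affordably find the direction of that valley. This reduces a nonlinear control problem to a Gaussian one and gives a lower bound with the same leading constant.

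The solution contains two different square roots. One comes from filtering noise and is Adam's $\sqrt v$. The other is the ballistic square root of the curvature found in [1], and it turns out to be Adam's $\epsilon$.

Sec. 2 states the problem, Sec. 3 solves its long-run version, Sec. 4 specializes to Adam, and Sec. 5 treats discounting. The main proofs are in the appendices.

## 2 Mathematical formulation: navigating a landscape of unknown shape

Write $\|x\|_A^2=x^\top Ax$. The problem is specified by four positive definite $d\times d$ matrices: a mass $M$, a curvature bound $H$, a drift covariance $Q$, and a noise covariance $\Sigma$. In the notation of [1], $M=G/\eta$ for a constant metric $G$, with $k=1$ and $f=0$.

**Landscapes.** Let $(B,W)$ be a standard $2d$-dimensional Brownian motion on a filtered probability space. Let $z_t=z_0+Q^{1/2}B_t$, where $z_0$ is drawn at time zero and has finite second moment. A *landscape* is a progressively measurable family of differentiable convex functions $\mathcal L_t$ such that $\frac12\|\cdot\|_H^2-\mathcal L_t$ is convex and
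$$\min\mathcal L_t=\mathcal L_t(z_t)=0 .$$
Thus $\mathcal L_t$ is an excess loss. It need not be strongly convex or continuous in time, and it may depend on the entire past.

**Learning rules.** The learner starts at a fixed $\theta_0$ and observes
$$dY_t=\nabla\mathcal L_t(\theta_t)\,dt+\Sigma^{1/2}dW_t,\qquad Y_0=0.\tag{1}$$
A *rule* specifies the velocity $p_t=\dot\theta_t$ as a progressively measurable, locally square-integrable functional of $Y$ and a random seed. The seed is drawn at time zero, independently of $z_0$. Rules may be nonlinear and may use unlimited memory and computation. Our bounds hold for every weak solution of the closed loop. If no global solution exists, we count the cost as infinite.

**Objective.** For a discount rate $\gamma\ge0$, the cost of [1] up to time $T$ is
$$\mathcal C_T=\int_0^T\Big(\tfrac12\|p_t\|_M^2+\mathcal L_t(\theta_t)\Big)e^{-\gamma t}dt .\tag{2}$$
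We set $J_\gamma=\gamma\,\mathbb E\,\mathcal C_\infty$ for $\gamma>0$, and $J_0=\limsup_{T\to\infty}\mathbb E\,\mathcal C_T/T$ for $\gamma=0$.

**High dimension.** For $\delta\in(0,1)$, call a problem *$\delta$-large* if there is an $n\ge2$ such that:

- all eigenvalues of the given matrices lie in $[1/n,n]$, as does $\gamma$ if it is positive;
- $d\ge(n/\delta)^{k_0}$, where $k_0$ is a sufficiently large absolute constant.

## 3 A momentum rule with two square roots is minimax optimal

**The rule.** Let $S$ and $\Pi$ be the positive definite solutions of
$$SQS=\Sigma,\qquad \Pi M^{-1}\Pi+\gamma\Pi=H .\tag{3}$$
Explicitly,
$$S=Q^{-1/2}\big(Q^{1/2}\Sigma Q^{1/2}\big)^{1/2}Q^{-1/2},\qquad \Pi=MR,\qquad R=\sqrt{\tfrac{\gamma^2}{4}I+M^{-1}H}-\tfrac\gamma2I .$$
The learner keeps an estimate $x_t$ of its displacement from the minimizer and follows
$$\dot\theta_t=-Rx_t,\qquad dx_t=-Rx_t\,dt+S^{-1}(dY_t-Hx_t\,dt),\qquad x_0=0.\tag{4}$$
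Since gradients are Lipschitz, this closed loop has a unique strong solution on any given landscape.

Put $E=\Pi+\gamma M$, so that $ER=H$. In the variable $m=(S+E)Rx$, the rule is a preconditioned momentum method:
$$\dot\theta_t=-(S+E)^{-1}m_t,\qquad dm_t=(S+E)RS^{-1}(dY_t-m_t\,dt).\tag{5}$$

**Theorem 1 (long-run navigation).** *Let $\gamma=0$ and*
$$V_0=\operatorname{tr}(QS)+\tfrac12\operatorname{tr}(Q\Pi).$$

*(a) In every dimension, on every landscape and for every $T$, rule (4) satisfies*
$$\mathbb E\,\mathcal C_T\le V_0T+\tfrac12\mathbb E\|\theta_0-z_0\|_{S+\Pi}^2 .$$
*In particular, $J_0\le V_0$.*

*(b) If the problem is $\delta$-large, there is a landscape with $z_0=\theta_0$ on which every rule has $J_0\ge(1-\delta)V_0$. This landscape is a fixed causal function of $(B,W)$, the same for all rules.*

The four matrices need not commute. Part (a) is proved in Appendix A, and part (b) in Appendices C and D. Since the landscape in (b) does not depend on the rule, it is also a prior under which (4) is Bayes optimal up to a factor $1/(1-\delta)$.

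**The two roots have different origins.** The matrix $S$ depends only on noise and drift. The matrix $E$ depends only on curvature, geometry and horizon. As $\Sigma\to0$, the preconditioner in (5) tends to $RH^{-1}$, which is the small-step rule of [1]. That rule is the natural ballistic rule at $\gamma=0$ and approaches natural gradient descent for large $\gamma$. Partial observability adds $S$ to its denominator and averages its gradients.

## 4 Adam arises when only the noise is anisotropic

**Coordinatewise form.** Take $Q=q^2I$, $M=I/\eta$, $H=hI$ and $\Sigma=\operatorname{diag}(\sigma_i^2)$. Then $R=rI$ with $r=\sqrt{\gamma^2/4+\eta h}-\gamma/2$, and (5) reads
$$\dot\theta_i=-q\,\frac{m_i}{\sqrt{v_i}+\epsilon},\qquad dm_i=a_i(dY_i-m_i\,dt),\qquad v_i=\sigma_i^2,\tag{6}$$
where
$$\epsilon=\frac{qh}{r},\qquad a_i=r\Big(1+\frac{\epsilon}{\sigma_i}\Big).$$
At $\gamma=0$,
$$\epsilon=q\sqrt{h/\eta},\qquad V_0=q\sum_i\Big(\sigma_i+\frac\epsilon2\Big).$$

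The learner need not be told $\Sigma$. The quadratic variation of $Y_i$ is $\sigma_i^2t$, so a bias-corrected moving average of squared gradient increments equals $\sigma_i^2$ exactly. With a common rate $a_i=a$, Eq. (6) is the Adam SDE of Malladi et al. [3] for constant noise, after rescaling time and omitting the bias correction of $m$.

**One momentum parameter nearly suffices.** Standard Adam uses the same rate in every coordinate. This costs only a second-order correction.

**Corollary 2.** *Let $\gamma=0$, $Q=q^2I$ and $\Sigma=\operatorname{diag}(\sigma_i^2)$.*

*(a) For any common rate $a>0$ and any offset $\epsilon'>0$ in place of $\epsilon$, update (6) is the rule of Theorem 1 for some diagonal $M'$ and $H'$.*

*(b) Let $M=I/\eta$, $H=hI$ and $y=\epsilon/\min_i\sigma_i$. The choices $a=(1+y)\sqrt{\eta h}$ and $\epsilon'=(1+y)\epsilon$ give $J_0\le(1+y^2/2)V_0$ on every landscape.*

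*Proof.* Set $r_i=a\sigma_i/(\sigma_i+\epsilon')$, $M'_{ii}=\epsilon'/(qr_i)$ and $H'_{ii}=\epsilon'r_i/q$. Then $\Pi'=(\epsilon'/q)I$ and $R'=\operatorname{diag}(r_i)$, so (5) gives (a).

With the choices in (b), $M'_{ii}\ge1/\eta$ and $H'_{ii}\ge h(1+y)^2/(1+y+y^2)\ge h$. The primed problem therefore has a larger cost and allows more landscapes. Theorem 1(a) gives $J_0\le V_0+dq\epsilon y/2$, and $dq\epsilon\le yV_0$. ∎

**The square root is needed even when the shape is fixed.** Call a landscape *rigid* if $\mathcal L_t(\theta)=\ell(\theta-z_t)$ for a deterministic $\ell$, with $z_0=\theta_0$. Such a landscape is independent of the gradient noise.

**Theorem 3 (rigid landscapes).** *Let $\gamma=0$ and $\delta>0$. For any $d,M,H,Q,\Sigma$:*

*(a) There is a rigid landscape on which every rule has*
$$J_0\ge\operatorname{tr}(QS)-\lambda_{\max}(QS)-\delta .$$

*(b) Let $\dot\theta=-Km$ and $dm=A(dY-m\,dt)$, with $m_0=0$, $K$ positive definite, and all eigenvalues of $A$ having positive real part. On some rigid landscape this rule has*
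$$J_0\ge\tfrac12\operatorname{tr}(K\Sigma+K^{-1}Q)-\delta .$$

The proof is in Appendix E. On the landscape in (a), rule (6) is within $q(\max_i\sigma_i+d\epsilon/2)+\delta$ of the best rule that knows $\ell$.

For $Q=q^2I$ and $K\propto\operatorname{diag}(v_i^{-\alpha})$, part (b) gives a worst-case cost of at least
$$q\Big(\sum_i\sigma_i^{2\alpha}\sum_i\sigma_i^{2-2\alpha}\Big)^{1/2},$$
whatever the learning rate and momentum. For example, let $\sigma_i=1/i$ and $\epsilon\le1/d$. Momentum SGD ($\alpha=0$) and the square-root-free rule ($\alpha=1$) cost at least $q\sqrt d$ in the worst case. Rule (6) costs at most $q(\log d+3/2)$.

## 5 Discounting adds a schedule, and near-optimal rules must agree

When $\gamma>0$, the initial uncertainty matters. We fix a fifth positive definite matrix $P_0$ and allow landscapes with
$$\mathbb E(z_0-\theta_0)(z_0-\theta_0)^\top\preceq P_0 .$$
Assume that $M,H,Q,\Sigma,P_0$ commute. In their common eigenbasis, consider diagonal solutions, starting from $P_0$, of
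$$\dot P=Q-\hat Q,\qquad \dot C=\gamma(\Pi+C)-\Lambda H^{-1}\Lambda,\tag{7}$$
where
$$S_t=C_t+\Sigma(HP_t)^{-1},\qquad \Lambda_t=H(I-S_t^{-1}C_t),\qquad \hat Q_t=S_t^{-1}\Sigma S_t^{-1}.$$
Appendix B constructs a positive definite solution that converges to a rest point, with $S_t\to S$. Define
$$U_t=\operatorname{tr}(\Lambda_tP_t)-\tfrac12\operatorname{tr}(\Lambda_tH^{-1}\Lambda_tP_t)+\tfrac12\operatorname{tr}(\Pi\hat Q_t),\qquad V_\gamma=\gamma\int_0^\infty U_te^{-\gamma t}dt .\tag{8}$$

**Theorem 4 (discounted navigation).** *Let $\gamma>0$, let the five matrices commute, and use rule (4) with $S_t$ in place of $S$.*

*(a) In every dimension, this rule has $J_\gamma\le V_\gamma$ on every allowed landscape.*

*(b) If the problem is $\delta$-large, there is one allowed landscape on which every rule satisfies*
$$J_\gamma\ge(1-\delta)V_\gamma+\frac\gamma6\,\mathbb E\int_0^\infty\min\big\{\|p_t-p_t^*\|_M^2,\,V_\gamma\big\}\,e^{-\gamma t}dt .$$
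*Here $p_t$ is the competing rule's velocity, and $p_t^*$ is the velocity our rule outputs when fed the competitor's observations.*

A nearly minimax competitor must therefore compute nearly the same updates on this landscape, however it is implemented.

The schedule is constant when $P_0$ equals its rest value. In a direction with larger initial uncertainty, the gain $S_t^{-1}$ approaches its limit from above, as in learning rate decay. With smaller initial uncertainty it approaches from below, as in warmup. In the setting of Sec. 4, the limiting rule is (6) for every $\gamma$, and shortening the horizon increases $\epsilon$.

## 6 Discussion

In this model the ingredients of Adam have separate meanings. The learning rate is the volatility of the minimizer, and $\sqrt v$ comes from filtering noise. The offset $\epsilon$ and the momentum come from the cost of moving on a curved landscape.

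**Connection to physics.** The identity $S^{-1}\Sigma S^{-1}=Q$ resembles a fluctuation–dissipation relation. It says that gradient noise should shake the learner's estimate of the minimizer exactly as much as the minimizer itself shakes.

**Related work.** The objective and the rate $R$ come from [1]. Optimal gains for tracking a random walk are classical in linear models and in small-drift limits [4, 5]. Aitchison [6] obtained root-mean-square normalization from a Kalman filter with a drifting optimum, and added momentum as a separate modification. Zheng, Jin and Guo [7] show, in a slowly drifting regression model, that Adam's leading tracking error matches that of the Kalman predictor. We add a movement cost, which determines momentum and $\epsilon$, and prove optimality with the sharp leading constant over a nonparametric class of losses.

Traces of square roots also appear in the regret of AdaGrad [8], and Levy and Duchi [9] prove that diagonal methods are minimax up to constants in suitable geometries. Orvieto and Gower [10] interpret Adam's moment estimates as online variational inference. Under drift, [11] gives tracking guarantees for SGD and [12] gives minimax rates for Shampoo. Sahu, Hogan and Wells [13] show that momentum can hurt tracking. Their criterion does not charge for movement, so it is consistent with our result.

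Our upper bound combines a quadratic energy with a smooth convexity inequality, in the style of [14, 15]. The valley is a Moreau envelope of the kind used in smooth convex interpolation [15]. Theorem 3(a) uses the feedback capacity argument of [16] and de Bruijn's identity [17].

**Limitations.** We assume convexity, Brownian drift, continuous time, and known $M,H,Q$. The noise covariance is constant, so the theory says nothing about Adam's $\beta_2$. We make no claim about Adam at a finite step size. The sharp lower bounds require high dimension, with an exponent $k_0$ that we have not optimized, and they use a landscape correlated with past gradient noise. For rigid landscapes, our bounds leave a gap of $\lambda_{\max}(QS)+\frac12\operatorname{tr}(Q\Pi)$. We do not solve the discounted problem for noncommuting matrices.

## References

[1] J. J. Vastola, S. J. Gershman, K. Rajan. Gradient descent as loss landscape navigation: a normative framework for deriving learning rules. NeurIPS, 2025. arXiv:2510.26997.

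[2] D. Kingma, J. Ba. Adam: a method for stochastic optimization. ICLR, 2015.

[3] S. Malladi, K. Lyu, A. Panigrahi, S. Arora. On the SDEs and scaling rules for adaptive gradient algorithms. NeurIPS, 2022.

[4] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[5] L. Ljung, S. Gunnarsson. Adaptation and tracking in system identification: a survey. *Automatica*, 1990.

[6] L. Aitchison. Bayesian filtering unifies adaptive and non-adaptive neural network optimization methods. NeurIPS, 2020.

[7] X. Zheng, Y. Jin, L. Guo. Analysis of Adam algorithms for stochastic dynamic systems. arXiv:2606.28879.

[8] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

[9] D. Levy, J. Duchi. Necessary and sufficient geometries for gradient methods. NeurIPS, 2019.

[10] A. Orvieto, R. Gower. In search of Adam's secret sauce. arXiv:2505.21829.

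[11] J. Cutler, D. Drusvyatskiy, Z. Harchaoui. Stochastic optimization under time drift. NeurIPS, 2021.

[12] A. Sarkar, N. Mandal, M. T. Wells. Minimax optimality of Shampoo for nonstationary stochastic optimization. arXiv:2610.16923.

[13] S. Sahu, C. J. Hogan, M. T. Wells. On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238.

[14] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

[15] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

[16] T. Kadota, M. Zakai, J. Ziv. Mutual information of the white Gaussian channel with and without feedback. *IEEE Trans. Inf. Theory*, 1971.

[17] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.

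[18] I. Karatzas, S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1991.

[19] R. Liptser, A. Shiryaev. *Statistics of Random Processes II*. Springer, 2001.

## Appendix A. Deriving the upper bounds

We prove Theorems 1(a) and 4(a) together. For Theorem 1, take $S_t=C_t=S$, $\Lambda_t=0$ and $\hat Q_t=Q$. In both cases $\Lambda=H(I-S_t^{-1}C)$, and the second equation of (7) holds.

Set
$$e=\theta-z,\qquad u=e-x,\qquad g=\nabla\mathcal L_t(\theta),\qquad \nu=g-Hx .$$
By (1) and (4),
$$de=p\,dt-Q^{1/2}dB,\qquad du=-S_t^{-1}(\nu\,dt+\Sigma^{1/2}dW)-Q^{1/2}dB .$$

A convex function with curvature at most $H$ satisfies [15]
$$\mathcal L(z)\ge\mathcal L(\theta)+\langle g,z-\theta\rangle+\tfrac12\|g-\nabla\mathcal L(z)\|_{H^{-1}}^2 .$$
Taking $z$ to be the minimizer gives
$$\mathcal L_t(\theta)\le\langle g,e\rangle-\tfrac12\|g\|_{H^{-1}}^2=\tfrac12\|e\|_H^2-\tfrac12\|u\|_H^2+\langle\nu,u\rangle-\tfrac12\|\nu\|_{H^{-1}}^2 .\tag{9}$$
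Since $p+Re=Ru$, Eq. (3) gives
$$\tfrac12\|p\|_M^2+\langle\Pi e,p\rangle+\tfrac12\|e\|_{H-\gamma\Pi}^2=\tfrac12\|p+Re\|_M^2=\tfrac12\|u\|_{H-\gamma\Pi}^2 .\tag{10}$$

Define the energy $\Phi=\frac12\|e\|_\Pi^2+\frac12\|u\|_C^2$. Its Itô drift is
$$\mathcal D\Phi=\langle\Pi e,p\rangle-\langle Cu,S_t^{-1}\nu\rangle+\tfrac12u^\top\dot Cu+j_t,\qquad j_t=\tfrac12\operatorname{tr}\big(\Pi Q+C(Q+\hat Q)\big).$$
Combining this with (9) and (10),
$$\begin{aligned}
\tfrac12\|p\|_M^2+\mathcal L_t(\theta)+\mathcal D\Phi-\gamma\Phi
&\le j_t+\tfrac12u^\top\big(\dot C-\gamma(\Pi+C)\big)u+\langle\nu,H^{-1}\Lambda u\rangle-\tfrac12\|\nu\|_{H^{-1}}^2\\
&=j_t-\tfrac12\|\nu-\Lambda u\|_{H^{-1}}^2 .
\end{aligned}$$
Multiply by $e^{-\gamma t}$ and integrate up to a localizing stopping time. Since $\Phi$ and the cost are nonnegative, monotone convergence yields
$$\mathbb E\,\mathcal C_T\le\tfrac12\mathbb E\|\theta_0-z_0\|_{\Pi+C_0}^2+\int_0^Tj_te^{-\gamma t}dt .\tag{11}$$
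For Theorem 1(a), $j_t=V_0$, and we are done.

For Theorem 4(a), put $\varphi_t=\frac12\operatorname{tr}((\Pi+C_t)P_t)$. This function is bounded, and the first term of (11) is at most $\varphi_0$. The definitions give $P\Lambda=S_t^{-1}\Sigma$, and hence $C\hat Q=(I-H^{-1}\Lambda)\Lambda P$. Using (7),
$$j_t+\gamma\varphi_t-\dot\varphi_t=\tfrac12\operatorname{tr}(\Lambda H^{-1}\Lambda P)+\tfrac12\operatorname{tr}(\Pi\hat Q)+\operatorname{tr}(C\hat Q)=U_t .$$
Integrating against $e^{-\gamma t}$ shows that $\varphi_0+\int_0^\infty j_te^{-\gamma t}dt=V_\gamma/\gamma$. ∎

## Appendix B. Constructing the discounted schedule

Work in one eigendirection, where $H,Q,\Sigma,\Pi,C$ have eigenvalues $h,q^2,\sigma^2,\pi,c$. Eq. (7) becomes
$$\dot P=q^2-\sigma^2\kappa^2,\qquad \dot c=\gamma(\pi+c)-\frac{\lambda^2}{h},$$
where
$$\kappa=\frac{hP}{\sigma^2+hcP},\qquad \lambda=h(1-c\kappa)=\frac{h\sigma^2}{\sigma^2+hcP}.$$
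Here $\kappa$ is the eigenvalue of $S_t^{-1}$.

**The rest point.** By (3), $h>\gamma\pi$. So $h(1-cq/\sigma)^2=\gamma(\pi+c)$ has a unique root $c_*\in(0,\sigma/q)$, and $c_*<h/\gamma$. Together with $P_*=\sigma^2/[h(\sigma/q-c_*)]$, this is a rest point with $\kappa=q/\sigma$.

The Jacobian in $(P,c)$ has sign pattern $\begin{pmatrix}-&+\\+&+\end{pmatrix}$. The rest point is therefore a saddle whose stable eigenvector has components of opposite signs. Near it, the two branches of the stable manifold lie in the strips
$$\{P>P_*,\ 0<c<c_*\}\qquad\text{and}\qquad\{0<P<P_*,\ c_*<c<h/\gamma\}.$$

**Every initial value is reached.** In each strip, $\dot c<0$ on the lower edge and $\dot c>0$ on the upper edge. A branch followed backward in time cannot cross these edges.

In the first strip, $\kappa(P,c)>\kappa(P,c_*)>q/\sigma$. In the second, both inequalities are reversed. Since $\kappa(P,c_*)$ increases with $P$, backward motion from any point of a branch carries $P$ away from $P_*$ at a rate bounded away from zero. Thus every $P_0>0$ occurs on the stable manifold. The forward orbit from that point is our schedule.

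**Uniform bounds.** Along this orbit, $P_t$ lies between $P_0$ and $P_*$, and $c_t\le h/\gamma$. With $\bar P=\max(P_0,P_*)$,
$$\dot c\le-(h-\gamma\pi)+c\,(\gamma+2h^2\bar P/\sigma^2).$$
If the right side were ever negative, $c$ would eventually become negative. Hence
$$c_t\ge\frac{h-\gamma\pi}{\gamma+2h^2\bar P/\sigma^2}.$$
Also $P_*=q\sigma/\lambda_*$ with $\sqrt{\gamma\pi h}\le\lambda_*\le h$.

Consequently, if the data lie in $[1/n,n]$, the eigenvalues of $P_t,S_t,\Lambda_t$ and $H-\Lambda_t$ lie between $n^{-O(1)}$ and $n^{O(1)}$ for all $t$. Their time derivatives are at most $n^{O(1)}$ in absolute value.

## Appendix C. A valley whose direction is hard to find

### C.1 The landscape

Let $S_t,P_t,\Lambda_t$ be continuously differentiable positive definite matrices, not necessarily commuting, with
$$\Lambda_t\prec H,\qquad P_t\Lambda_t=S_t^{-1}\Sigma,\qquad \dot P_t=Q-\hat Q_t,\qquad \hat Q_t=S_t^{-1}\Sigma S_t^{-1}.\tag{12}$$
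Define $U_t$ by (8). Fix a point $\hat z_0$, draw $u_0\sim\mathcal N(0,P_0)$, and set $z_0=\hat z_0-u_0$. Let
$$du=-S_t^{-1}(\Lambda u\,dt+\Sigma^{1/2}dW)-Q^{1/2}dB .$$
By (12), $u_t\sim\mathcal N(0,P_t)$. Put
$$b_t=(I-H^{-1}\Lambda)u_t,\qquad D_t=\operatorname{tr}\big((\Lambda-\Lambda H^{-1}\Lambda)P\big)>0 .$$
For $0<\delta\le1/7$, the *valley* is
$$\mathcal L_t(\theta)=\min_{0\le s\le1}\Big\{s(1-\delta)D_t+\tfrac12\|\theta-z_t-sb_t\|_H^2\Big\}.\tag{13}$$
This is a Moreau envelope of a convex function in the norm $\|\cdot\|_H$, so it is convex with curvature at most $H$. It is nonnegative and vanishes at $z_t$.

For an arbitrary rule, write $\hat z=z+u$ and $x=\theta-\hat z$. Then
$$dx=p\,dt+S_t^{-1}(\Lambda u\,dt+\Sigma^{1/2}dW).\tag{14}$$
Differentiating in $s$ shows that $s=1$ attains the minimum in (13) at $\theta_t$ whenever
$$\Gamma_t:=\langle x,(H-\Lambda)u\rangle+\langle u,(\Lambda-\Lambda H^{-1}\Lambda)u\rangle\ge(1-\delta)D_t .$$
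At such times,
$$\nabla\mathcal L_t(\theta_t)=Hx+\Lambda u,\qquad \mathcal L_t(\theta_t)=(1-\delta)D_t+\tfrac12\|Hx+\Lambda u\|_{H^{-1}}^2 .\tag{15}$$

### C.2 The cost of one episode

Fix $T$. Let $N\ge2$ bound all of the following:

- $\gamma,\ T,\ 1/T,\ e^{\gamma T}$ and $1/\delta$;
- the operator norms of $M,H,Q,\Sigma,S_t,P_t,\Lambda_t,H-\Lambda_t$ and their inverses;
- the operator norms of $\dot S_t$ and $\dot\Lambda_t$.

Write $X\lesssim X'$ if $X\le N^kX'$ for an absolute constant $k$. Let $\omega=\lambda_{\min}(R)$, so that $H_0:=H-\gamma\Pi=R^\top MR\succeq\omega\Pi$.

**Lemma 5.** *There is an absolute constant $k_1$ such that the following holds when $d\ge N^{k_1}$. For every rule and all $\theta_0,\hat z_0$, with probability at least $1-\delta$, either $\mathcal C_T\ge Nd$, or (15) holds throughout $[0,T]$ and*
$$\mathcal C_T\ge(1-2\delta)\int_0^TU_te^{-\gamma t}dt-\frac{2e^{-\gamma T}}{\omega}\sup_{t\le T}U_t+\frac16\int_0^T\|p+Rx\|_M^2e^{-\gamma t}dt .\tag{16}$$

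*Proof.* Since $\Lambda-\Lambda H^{-1}\Lambda=(\Lambda^{-1}+(H-\Lambda)^{-1})^{-1}$, we have $U_t\ge D_t\gtrsim d$.

Let $\zeta$ be the first time the discounted kinetic cost reaches $Nd$. If $\zeta\le T$, the first alternative holds. We may therefore set $p=0$ after $\zeta$. This is again a rule, and now $\int_0^T\|p\|^2dt\lesssim d$ on every path.

**Step 1: distant starts.** By Doob's inequality,
$$\mathbb E\sup_{t\le T}\big(\|u_t\|^2+\|z_t-z_0\|^2\big)\lesssim d .$$
Also,
$$\theta_t-z_t-sb_t=x_0+\big[(\theta_t-\theta_0)+u_0-(z_t-z_0)-sb_t\big].$$
With probability at least $1-\delta$, the bracket has norm $\lesssim\sqrt d$ for all $s$ and $t$. Suppose $\|x_0\|^2\ge N^kd$ for a large enough absolute $k$. On this event the loss is always at least $\|x_0\|^2/(8N)$, so $\mathcal C_T\ge Nd$. We may thus assume $\|x_0\|^2\lesssim d$.

**Step 2: reduction to linear observations.** Let $\tau$ be the first time $\Gamma_t\le(1-\delta)D_t$. Up to $\tau$,
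$$dY=\big(H(\theta-\hat z)+\Lambda(\hat z-z)\big)dt+\Sigma^{1/2}dW,\qquad d\hat z=-S_t^{-1}\big(dY-H(\theta-\hat z)dt\big).\tag{17}$$
The second equation makes $\hat z$ a causal functional of $Y$ and the seed. Since $\theta$ is bounded, the drift in the first equation grows at most linearly in the supremum norm of $(Y,z)$.

For such drifts the Girsanov exponential is a martingale [18, Corollary 3.5.16]. Continue $Y$ after $\tau$ with zero drift, and change measure to restore the drift in (17). This extends the process to a solution of (17) on $[0,T]$ without changing its law up to $\tau\wedge T$. It suffices to show, for this extension, that $\tau>T$ and (16) hold with probability at least $1-\delta$. That event is determined by the process up to $\tau\wedge T$.

We use the conditionally Gaussian filter [19, Theorems 12.6–12.7]. Suppose $z_0$ is Gaussian, $dz=Q^{1/2}dB$, and $dY=(\xi_t-\Lambda z)dt+\Sigma^{1/2}dW$, where $\xi_t$ is a causal functional of $Y$ that is continuous in $t$. Then $z_t$ is Gaussian given the observations, with mean $\bar z$ and covariance $P$ solving
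$$d\bar z=-P\Lambda\Sigma^{-1}\big(dY-(\xi_t-\Lambda\bar z)dt\big),\qquad \dot P=Q-P\Lambda\Sigma^{-1}\Lambda P .$$
Apply this conditionally on the seed. By (12) and (17), the solution is $(\hat z_t,P_t)$. Hence $u_t=\hat z_t-z_t$ has law $\mathcal N(0,P_t)$ and is independent of $(x_t,p_t)$.

**Step 3: concentration.** By (14), $\mathbb E\|x_t\|^2\lesssim d$. For deterministic matrices $F_t$ with $\|F_t\|\lesssim1$, consider
$$\langle p,Fu\rangle,\qquad\langle x,Fu\rangle,\qquad\langle u,Fu\rangle-\operatorname{tr}(FP).\tag{18}$$
By Step 2, each has mean zero and time-integrated second moment $\lesssim d$.

Let $X_t$ be one of the last two expressions, with $\|\dot F_t\|\lesssim1$ as well. Then $\mathbb EX_0^2\lesssim d$. The martingale part of $X$ has expected quadratic variation $\lesssim\mathbb E\int_0^T(\|x\|^2+\|u\|^2)dt\lesssim d$. Its drift is a sum of a bounded number of terms of the form (18), plus a deterministic term. The deterministic term vanishes because $\mathbb EX_t=0$ for all $t$. Cauchy–Schwarz and Doob's inequality give
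$$\mathbb E\sup_{t\le T}X_t^2\lesssim d .$$

Define $\phi(t)=1-e^{-(\gamma+\omega/2)(T-t)}$ and
$$\mathcal M=\int_0^Te^{-\gamma t}\phi\,\langle\Pi x,S_t^{-1}\Sigma^{1/2}dW\rangle ,$$
so that $\mathbb E\mathcal M^2\lesssim d$. By Markov's inequality, with probability at least $1-\delta$, the following all have absolute value $\lesssim\sqrt d$, uniformly on $[0,T]$:

- $\mathcal M$;
- $\langle x,Fu\rangle$ for $F=H-\Lambda$, $\Lambda$ and $\Pi S_t^{-1}\Lambda$;
- $\langle u,Fu\rangle-\operatorname{tr}(FP)$ for $F=\Lambda$ and $\Lambda H^{-1}\Lambda$.

Work on this event, and write "err" for quantities of absolute value $\lesssim\sqrt d$. We have $\Gamma_t=D_t+\text{err}$, so $\tau>T$ when $k_1$ is large. Expanding (15),
$$\mathcal L_t(\theta_t)=(1-\delta)D_t+\tfrac12\operatorname{tr}(\Lambda H^{-1}\Lambda P)+\tfrac12\|x\|_H^2+\text{err}.\tag{19}$$

**Step 4: the cost of movement.** Apply Itô's formula to $\frac12e^{-\gamma t}\phi\|x\|_\Pi^2$, which is nonnegative at $0$ and vanishes at $T$. Using (14) and completing the square,
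$$\int_0^T\big(\|p\|_M^2+\|x\|_H^2\big)\frac{e^{-\gamma t}}2dt\ge\int_0^T\Big(\|p+\phi Rx\|_M^2+x^\top\Xi x+\phi\operatorname{tr}(\Pi\hat Q)\Big)\frac{e^{-\gamma t}}2dt+\text{err},$$
where
$$\Xi=H-\phi^2H_0+(\dot\phi-\gamma\phi)\Pi=(1-\phi^2)H_0-\tfrac\omega2(1-\phi)\Pi\succeq\tfrac12(1-\phi)^2H_0 .$$
The inequality $\frac12\|v\|^2+\frac14\|v'\|^2\ge\frac16\|v+v'\|^2$ now gives
$$\tfrac12\|p+\phi Rx\|_M^2+\tfrac12x^\top\Xi x\ge\tfrac16\|p+Rx\|_M^2 .$$
Finally,
$$U_t=D_t+\tfrac12\operatorname{tr}(\Lambda H^{-1}\Lambda P)+\tfrac12\operatorname{tr}(\Pi\hat Q),\qquad \int_0^T(1-\phi)e^{-\gamma t}dt\le\frac{2e^{-\gamma T}}\omega .$$
Combine these facts with (19). For large $k_1$ the errors total at most $\delta\int_0^TU_te^{-\gamma t}dt$, which proves (16). ∎

## Appendix D. Deriving the sharp lower bounds

We take $\delta\le1/7$ and prove both statements with $7\delta$ in place of $\delta$, which suffices. In both cases $N$ can be chosen as a fixed power of $n/\delta$, so Lemma 5 applies when $k_0$ is large.

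### D.1 Proof of Theorem 1(b)

Set
$$t_0=\lambda_{\max}(H^{-1}S)/\delta,\qquad S_t=S,\qquad \Lambda=S/t_0,\qquad P=t_0Q .$$
These satisfy (12), with $\Lambda\preceq\delta H$. Hence $(1-\delta)V_0\le U_t\le V_0$. Take $T=\max(t_0,2/\omega)/\delta$, and choose $N$ with $Nd\ge V_0T$.

Divide time into cycles of length $t_0+T$. In a cycle starting at time $s$, use the zero loss on $[s,s+t_0)$. Then use a fresh valley for time $T$, with $\hat z_0=z_s$ and $u_0=z_s-z_{s+t_0}$.

Condition on the entire past at time $s$ and on $W$ during the flat phase. This fixes everything the learner has seen before the valley begins, while $u_0$ still has law $\mathcal N(0,P)$. By Lemma 5, the cycle costs at least $(1-4\delta)V_0T$ with conditional probability at least $1-\delta$. Costs are nonnegative, so
$$J_0\ge(1-\delta)(1-4\delta)\frac{T}{T+t_0}V_0\ge(1-7\delta)V_0 .\qquad∎$$

### D.2 Proof of Theorem 4(b)

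Use a single valley, with the schedule of Appendix B and $\hat z_0=\theta_0$. This schedule satisfies (12), and $n^{-O(1)}d\le U_t\le n^{O(1)}d$. Write $V=V_\gamma$.

Choose $T$ so that $e^{\gamma T}$ is a large fixed power of $n/\delta$. Then each of
$$\gamma\int_T^\infty U_te^{-\gamma t}dt,\qquad\frac{2\gamma}\omega e^{-\gamma T}\sup_tU_t,\qquad e^{-\gamma T}V$$
is at most $\delta V$. Choose $N$ with $\gamma Nd\ge2V$.

Suppose the second alternative of Lemma 5 holds. Then $dx=p\,dt+S_t^{-1}(dY-Hx\,dt)$ on $[0,T]$, with $x_0=0$. Let $x^*$ be the state of our rule fed with $Y$, and put $\Delta=x-x^*$ and $y=p-p^*$. Then
$$\dot\Delta=y-S_t^{-1}H\Delta,\qquad \Delta_0=0,\qquad p+Rx=y+R\Delta .$$
In the common eigenbasis,
$$(y_i+r_i\Delta_i)^2\ge y_i^2+2r_i\Delta_iy_i\ge y_i^2+r_i\tfrac{d}{dt}\Delta_i^2 .$$
The last term has nonnegative integral against $e^{-\gamma t}$. We may therefore replace $p+Rx$ by $p-p^*$ in (16).

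Let
$$X=\gamma\int_0^\infty\min\big\{\|p-p^*\|_M^2,V\big\}e^{-\gamma t}dt\le V .$$
Under either alternative, $\gamma\mathcal C_T\ge(1-5\delta)V+X/6$. The exceptional event has probability at most $\delta$, so $J_\gamma\ge(1-7\delta)V+\mathbb EX/6$. ∎

## Appendix E. Rigid landscapes: more details

For $0<\mu\le1$, use the smoothed cone
$$\ell(e)=\max_{\|g\|_{\Sigma^{-1}}\le\mu}\Big\{\langle g,e\rangle-\tfrac12\|g\|_{H^{-1}}^2\Big\}.$$
It is convex, has curvature at most $H$, and has minimum $\ell(0)=0$. Its gradient is the maximizer. Thus, uniformly in $e$,
$$\|\nabla\ell\|_{\Sigma^{-1}}\le\mu,\qquad \ell(e)=\mu\|e\|_\Sigma+O(\mu^2)=\langle\nabla\ell(e),e\rangle+O(\mu^2).\tag{20}$$
In this appendix, implied constants may depend on $d$ and the matrices.

### E.1 Proof of Theorem 3(a)

Put $F=\operatorname{tr}(QS)-\lambda_{\max}(QS)$. Assume $d\ge2$, since $F=0$ when $d=1$.

**An uncertainty inequality.** For a smooth density $\rho$, let $\mathcal I(\rho)=\int\|\nabla\log\rho\|_Q^2\,\rho$. The field $f(e)=QSe/\|e\|_\Sigma$ has $\|f\|_{Q^{-1}}=1$. Since $\Sigma QS=SQSQS\preceq\lambda_{\max}(QS)\Sigma$, it also has $\operatorname{div}f\ge F/\|e\|_\Sigma$. Integration by parts, Cauchy–Schwarz and Jensen's inequality give, for every $\theta$,
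$$\mathcal I(\rho)^{1/2}\ge\int\operatorname{div}f(z-\theta)\,\rho(z)\,dz\ge\frac{F}{\int\|z-\theta\|_\Sigma\,\rho(z)\,dz}.\tag{21}$$

**Information gained.** Let $\mathcal Y_t$ be generated by the seed and the observations up to time $t$. Let $\mathcal H_t=\mathcal H(z_t\mid\mathcal Y_t)$ be the conditional differential entropy.

Removing the bounded drift of $Y$ on $[t,t+1]$ by Girsanov's theorem costs relative entropy at most $\mu^2/2$. Under the new law, these increments are independent of $(z_{t+1},\mathcal Y_t)$. Their mutual information with $z_{t+1}$ given $\mathcal Y_t$, under the original law, is therefore at most $\mu^2/2$. That is,
$$\mathcal H_{t+1}\ge\mathcal H(z_{t+1}\mid\mathcal Y_t)-\mu^2/2 .$$
The same argument on $[0,t]$ gives $\mathcal H(z_t)-\mu^2t/2\le\mathcal H_t\le\mathcal H(z_t)$.

**Information lost.** Let $\rho_{t,s}$ be the density of $z_{t+s}$ given $\mathcal Y_t$. De Bruijn's identity [17] states that
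$$\mathcal H(z_{t+1}\mid\mathcal Y_t)-\mathcal H_t=\tfrac12\int_0^1\mathbb E\,\mathcal I(\rho_{t,s})\,ds .$$
Set $w_t=\mathbb E\|\theta_t-z_t\|_\Sigma+\sqrt{\operatorname{tr}(Q\Sigma)}$. By (21) and Jensen's inequality, the integrand is at least $F^2/w_t^2$. Hence
$$2(\mathcal H_{t+1}-\mathcal H_t)\ge F^2/w_t^2-\mu^2 .$$
Integrate over $t\in[1,T]$. The left side telescopes and is at most $O(\log T)$. Jensen's inequality then gives $\liminf_TT^{-1}\int_1^Tw_t\,dt\ge F/\mu$. By (20), $J_0\ge F-O(\mu)$ for every rule. Take $\mu$ small. ∎

### E.2 Proof of Theorem 3(b)

Since $g=\nabla\ell(\theta-z)$ is bounded and $A$ is stable, each moment of $m_t$ is bounded uniformly in $t$ and $\mu$. The process $y=\theta-z-KA^{-1}m$ satisfies $dy=-K\,dY-dz$. Put $\psi=\|y\|_{K^{-1}}^2$. By Itô's formula and (20),
$$\tfrac12\tfrac{d}{dt}\mathbb E\psi=\tfrac12\operatorname{tr}(K\Sigma+K^{-1}Q)-\mathbb E\,\ell(\theta-z)+O(\mu).\tag{22}$$

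Eq. (20) also gives $\langle g,y\rangle\ge c\mu\sqrt\psi-O(1+\|m\|)$ for some $c>0$. By Itô's formula and Young's inequality,
$$\tfrac{d}{dt}\mathbb E\psi^2\le-c\mu\,\mathbb E\psi^{3/2}+O_\mu(1).$$
Thus $\int_0^T\mathbb E\psi^{3/2}dt=O_\mu(T)$, and $\mathbb E\psi_T$ stays bounded along some sequence $T\to\infty$. Averaging (22) along this sequence gives
$$J_0\ge\tfrac12\operatorname{tr}(K\Sigma+K^{-1}Q)-O(\mu).$$
Take $\mu$ small. ∎
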